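\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\Hil}{\mathcal{H}}
\newcommand{\B}[1]{\mathcal{L}(#1)}
\newcommand{\iden}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\Cp}{C^{\mathrm p}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title[Convergence of capacities under faithful Markovian noise]{Convergence of quantum and private capacities\\ under faithful Markovian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a finite-dimensional memory evolving under a quantum Markov semigroup $(\Phi^n)_{n\in\mathbb N}$, where the channel $\Phi$ has a full-rank fixed state. The quantum and private capacities of $\Phi^n$ are known to tend to $\log d_*$, where $d_*$ is the largest block dimension of the peripheral space of $\Phi$. We show that they do so in exactly one of three ways: $(i)$ exponentially, $(ii)$ doubly exponentially, or $(iii)$ in finite time. The case and the rate are determined by the coherences between a block of dimension $d_*$ and the other blocks. For $m$ independent copies of the memory, the one-shot capacities with error $\eps\in(0,1)$ come within a fixed margin $a>\log\frac1{1-\eps}$ of $m\log d_*$ after a time of order $\log m$, $\log\log m$ or $1$, respectively. We find this time up to an additive constant. We also prove a single-letter formula and a strong converse for the private capacity of $\Phi^n$ for all sufficiently large $n$.
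\end{abstract}

\maketitle

\section{Introduction}

A quantum memory that is weakly coupled to its surroundings is commonly described by a channel $\Phi$ acting once per time step, so that the noise accumulated after $n$ steps is $\Phi^n$. What such a memory retains forever is governed by the peripheral space of $\Phi$, which is a direct sum of matrix blocks of sizes $d_1,\dots,d_K$. In particular, the quantum and private capacities of $\Phi^n$ decrease to $\log d_*$, where $d_*=\max_kd_k$ \cite{SRD24,FRT24,SD24,SD25}.

The known estimates for the speed of this convergence all pass through the convergence of the channel itself. Singh and Datta \cite{SD24,SD25} bound the excess capacity in terms of the largest modulus $\mu$ of a non-peripheral eigenvalue. They deduce that a memory of $m$ independent cells settles after time $O(\log m)$, and they ask which noise models converge faster than their general estimate. Under detailed balance, exponential upper bounds follow from entropic inequalities \cite{MHF18,BJL21}, most recently in the work of Fawzi, Gao, Rahaman and Taheri \cite{FGRT26}.

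These bounds treat all decaying modes alike. In this paper we ask \emph{which decaying modes actually contribute to the capacity, and how much each contributes}. We answer this for every \emph{faithful} channel, meaning one with a full-rank fixed state. All unital channels are faithful, and so are the GNS-symmetric channels of \cite{FGRT26}. Call a block large if $d_k=d_*$ and small otherwise. At late times the following happens.
\begin{itemize}
\item A coherence of size $\gamma$ between two large blocks contributes $\Theta(\gamma^2)$.
\item A coherence of size $\gamma$ between a large and a small block contributes $\exp(-\Theta(1/\gamma^2))$.
\item When neither is present, the excess capacity is exactly zero, whatever other modes survive.
\end{itemize}
The second item gives doubly exponential convergence, and a settling time of order $\log\log m$ for $m$ cells. For faithful noise generated by a Lindbladian, this is what happens whenever there are several blocks and the largest is unique. The reason is that moving weight $t$ into a small block costs a multiple of $t$ and gains about $\gamma^2t\log(1/t)$. The gain wins, but only when $t$ is exponentially small in $1/\gamma^2$. Our converse bounds show that entangling many cells does not change this.

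Along the way, we find the private capacity of $\Phi^n$ exactly for faithful $\Phi$ and large $n$. For such channels, this replaces the approximate formula and approximate strong converse for the private capacity in \cite{SD25} by exact ones.

Several ingredients come from earlier work. Up to a relabelling of blocks, $\Phi^n$ is a partially coherent direct sum in the sense of Chessa and Giovannetti \cite{CG21}. They reduce the capacity of two-block dephasing to a one-variable maximization, which they evaluate numerically for unequal blocks. Private capacities of particular direct sums of this kind are computed in \cite{LLS23,WZ25}. The $t\log(1/t)$ gain is an instance of Siddhu's log-singularity \cite{Sid21}. Comparing a state with its dephased version, when the latter is separable, is a device from the theory of private states \cite{HHHO09,CF17}. Faithful channels that become entanglement-breaking in finite time, which fall under our third case, are studied in \cite{HRF20}.

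\medskip
\noindent\textbf{Layout of the paper:} Section~\ref{sec:prelims} fixes notation and lists the coding theorems that we use. Section~\ref{sec:main} states the trichotomy (Theorem~\ref{thm:main}), the private capacity formula (Theorem~\ref{thm:private}) and the result for IID noise (Theorem~\ref{thm:iid}), and then proves them. Supporting lemmas are in Appendix~\ref{app:tech}. Appendix~\ref{app:faithful} shows that faithfulness cannot simply be dropped.

\section{Preliminaries}\label{sec:prelims}

Hilbert spaces are finite-dimensional and logarithms are natural. We write $\B{\Hil}$ for the operators on $\Hil$, $H$ for the von Neumann entropy, $h$ for the binary entropy, and $F(\rho,\sigma)=\norm{\sqrt\rho\sqrt\sigma}_1^2$ for the fidelity. For positive operators, $D(\rho\Vert\sigma)=\Tr\rho(\log\rho-\log\sigma)$. For states, we put
\[
D_H^\eps(\rho\Vert\sigma)=-\log\min\{\Tr M\sigma:\ 0\le M\le\iden,\ \Tr M\rho\ge1-\eps\}.
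\]
The relative entropy of entanglement is $E_R(A:B)_\rho=\min_{\sigma\in\mathrm{SEP}}D(\rho\Vert\sigma)$, where $\mathrm{SEP}$ denotes the separable states. The environment of a channel is always called $E$. We will use the elementary bound
\begin{equation}\label{eq:legendre}
\max_{0\le q\le1}\,[h(q)-bq]=\log(1+e^{-b})\le e^{-b}.
\end{equation}

\subsection{Quantum and private communication}
We use the one-shot capacities of \cite{SD24}. For a channel $\Psi_{A\to B}$, the capacity $Q_\eps(\Psi)$ is the largest $\log M$ such that an $M$-dimensional system can be encoded, sent through $\Psi$ and decoded with fidelity at least $1-\eps$ on every pure state of the system and a reference. The capacity $\Cp_\eps(\Psi)$ is the largest $\log M$ for which there are $M$ input states, a decoding measurement and a state $\sigma_E$ with the following property: for each message $i$, the joint state of the outcome and $E$ has fidelity at least $1-\eps$ with $\kb ii\otimes\sigma_E$. One has $Q_\eps\le\Cp_\eps$ (Lemma~\ref{lem:QP}). The usual capacities, defined by many parallel uses and vanishing error, are denoted by $Q(\Psi)\le\Cp(\Psi)$.

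We rely on the following known results.
\begin{itemize}
\item[(F1)] $Q(\Psi)\ge H(R|E)$ for every pure input $\psi_{RA}$, and $\Cp(\Psi)\ge I(Z:B)-I(Z:E)$ for every input ensemble labelled by $Z$ \cite{Dev05,CWY04}.
\item[(F2)] For each $\eps\in(0,1)$ there are $\zeta>0$ and $c_\eps<\infty$ such that $Q_\eps(\Psi)\ge H^\zeta_{\min}(R|E)-c_\eps$ for every channel and pure input \cite{MW14}, \cite[Chapter 14]{KLW}. Here $H_{\min}^\zeta\ge H_{\min}$ is the smooth min-entropy. The min-entropy $H_{\min}$ is additive, and for classical $R$ it is minus the logarithm of the optimal probability of guessing $R$ from $E$ \cite{KRS09}. For $m\ge m_0$ copies of a state, $H^\zeta_{\min}(R^m|E^m)\ge mH(R|E)-c'\sqrt m$, where $m_0$ and $c'$ depend only on $\zeta$ and $\dim R$ \cite{TCR09}.
\item[(F3)] $\Cp_\eps(\Psi)\le\sup_\psi\inf_{\sigma\in\mathrm{SEP}}D_H^\eps(\Psi(\psi_{RA})\Vert\sigma_{RB})$, and $\sup_\psi E_R(R:B)_{\Psi(\psi)}$ is a strong converse rate for private communication \cite{WTB17}. Both suprema are over pure inputs.
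\item[(F4)] If $E_R(A':BB')_{\Psi(\rho)}\le E_R(A'A:B')_\rho+b$ for all states $\rho_{A'AB'}$, then the secret-key capacity of $\Psi$ with adaptive two-way public communication is at most $b$ \cite{KW18}.
\end{itemize}

\subsection{Block structure of faithful channels}
From now on, $\Phi:\B{\Hil}\to\B{\Hil}$ is a faithful channel and $d=\dim\Hil$. Its peripheral space $\chi(\Phi)$ is the span of the eigenoperators whose eigenvalues have modulus one. By \cite[Chapter 6]{Wol12} (see also \cite{SD24}),
\[
\Hil=\bigoplus_{k=1}^K\Hil_{k,1}\otimes\Hil_{k,2},\qquad \chi(\Phi)=\bigoplus_{k=1}^K\B{\Hil_{k,1}}\otimes\delta_k,
\]
with positive definite states $\delta_k$. Let $d_k=\dim\Hil_{k,1}$, and let $P_k$ project onto the $k$-th block. The spectral projection onto $\chi(\Phi)$ is $\mathcal P(X)=\bigoplus_k\Tr_2(P_kXP_k)\otimes\delta_k$. For each $n$ there are a permutation $k\mapsto k'$ and unitaries $W_k:\Hil_{k,1}\to\Hil_{k',1}$ such that
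\begin{equation}\label{eq:action}
\Phi^n(x\otimes\delta_k)=W_kxW_k^\dagger\otimes\delta_{k'}.
\end{equation}
We suppress the dependence of $k'$ and $W_k$ on $n$. With $\Phi^n_\infty=\Phi^n\circ\mathcal P$, the norm $\norm{\Phi^n-\Phi^n_\infty}_\diamond$ decreases to zero. Let $\lambda$ be the smallest eigenvalue of any $\delta_k$, and set
\begin{equation}\label{eq:n0}
c_0=2d^2/\lambda,\qquad n_0=\min\{n\ge1:\ \norm{\Phi^n-\Phi^n_\infty}_\diamond\le1/c_0\}.
\end{equation}

By Lemma~\ref{lem:structure}, a Stinespring isometry of $\Phi^n$ acts on block $k$ as $W_k\otimes V_k$, where $V_k:\Hil_{k,2}\to\Hil_{k',2}\otimes\Hil_E$ is an isometry. We define
\[
T_{kl}(Y)=\Tr_E(V_kYV_l^\dagger),\qquad T_k^c(Y)=\Tr_{\Hil_{k',2}}(V_kYV_k^\dagger).
\]
Given a probability vector $p=(p_k)$ and states $\rho=(\rho_k)$ on the spaces $\Hil_{k,2}$, put $\omega_k=T_k^c(\rho_k)$ and
\begin{equation}\label{eq:R}
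\mathcal R_n(p,\rho)=\sum_kp_k\log d_k+H(X|E),
\end{equation}
where the entropy is evaluated on $\sum_kp_k\kb kk_X\otimes\omega_k$. Thus $H(X|E)$ is the uncertainty of the environment about the block label.

\subsection{Coherences between blocks}
Recall that block $k$ is \emph{large} if $d_k=d_*$ and \emph{small} otherwise. For a small block $l$,
\begin{equation}\label{eq:cost}
1/d\le\log(d_*/d_l)\le\log d.
\end{equation}
A pair of distinct blocks has \emph{class} $1$, $2$ or $3$ according as two, one or none of them are large. Let $\mathcal C_j$ be the sum of the corners $P_k\B{\Hil}P_l$ over pairs of class $j$. Each $\mathcal C_j$ is invariant under $\Phi$ by Lemma~\ref{lem:structure}. Let $\nu_j$ be the spectral radius of $\Phi|_{\mathcal C_j}$, with $\nu_j=0$ if $\mathcal C_j=0$. Since $\chi(\Phi)$ is block diagonal, $\nu_j\le\mu<1$. If $\nu_j>0$, let $r_j+1$ be the largest size of a Jordan block of $\Phi|_{\mathcal C_j}$ with eigenvalue of modulus $\nu_j$.

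For $k\ne l$, we measure the coherence left at time $n$ by
\begin{equation}\label{eq:gamma}
\gamma_{kl}=\max_{u,v}\norm{T_{kl}(\kb uv)}_1=\max_{u,v}\sqrt{F\big(T_k^c(\kb uu),T_l^c(\kb vv)\big)}.
\end{equation}
Here $u,v$ are unit vectors, and the equality is Uhlmann's theorem. Let $\gamma_j=\gamma_j(n)$ be the maximum of $\gamma_{kl}$ over pairs of class $j$, or zero if there are none.

Note that $\norm{T_{kl}(\kb uv)}_1=\norm{\Phi^n(\kb{y\otimes u}{\tilde y\otimes v})}_1$ for unit vectors $y,\tilde y$. These rank-one operators span the corner, so $\gamma_j(n)$ is a fixed norm evaluated at $(\Phi|_{\mathcal C_j})^n$. The Jordan form then gives
\begin{equation}\label{eq:jordan}
\gamma_j(n)=\Theta(n^{r_j}\nu_j^n)\ \text{ if }\nu_j>0,\qquad \gamma_j(n)=0\ \text{ for }n\ge d^2\ \text{ if }\nu_j=0.
\end{equation}
Implied constants may depend on $\Phi$ throughout the paper.

\section{Main result}\label{sec:main}

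\begin{theorem}\label{thm:main}
Let $\Phi$ be a faithful channel, and let $\Xi(n)$ denote either $Q(\Phi^n)-\log d_*$ or $\Cp(\Phi^n)-\log d_*$. Then, as $n\to\infty$:
\begin{itemize}
\item[$(i)$] if $\nu_1>0$, then $\Xi(n)=\Theta\big(n^{2r_1}\nu_1^{2n}\big)$;
\item[$(ii)$] if $\nu_1=0<\nu_2$, then $\Xi(n)=\exp\big(-\Theta(n^{-2r_2}\nu_2^{-2n})\big)$;
\item[$(iii)$] if $\nu_1=\nu_2=0$, then $\Xi(n)=0$ for all sufficiently large $n$.
\end{itemize}
\end{theorem}

We first give a consequence and two refinements. All three theorems are then proved together.

\subsection{Continuous-time noise}
If $\Phi$ is invertible as a linear map, then $\nu_j>0$ whenever $\mathcal C_j\neq0$. The block dimensions alone then decide the case.

\begin{corollary}
Let $\Phi$ be faithful and invertible, for instance $\Phi=e^{\mathcal G}$ for a Lindbladian $\mathcal G$ with a full-rank stationary state. Then case $(i)$ holds if at least two blocks are large, case $(ii)$ holds if exactly one block is large and $K\ge2$, and case $(iii)$ holds if $K=1$.
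\end{corollary}

For example, consider collective depolarization of $N\ge2$ qubits, $\mathcal G(\rho)=-\sum_{i=1}^3[J_i,[J_i,\rho]]$, where the $J_i$ are the total spin operators. The blocks correspond to the spins $N/2-k$, and $d_k=\binom Nk-\binom N{k-1}$ for $0\le k\le N/2$. The difference $d_{k+1}-d_k$ has the sign of $(N-2k)^2-N-2$. Hence the largest block is tied exactly when $N+2$ is a perfect square.

The map $-\mathcal G$ is self-adjoint, with eigenvalues $\ell(\ell+1)$ for integers $\ell\ge0$. Its smallest eigenvalue on the corner between two adjacent spins is $2$. So $\mu=e^{-2}$ for every $N$, and yet
\[
\Xi(n)=\begin{cases}\Theta(e^{-4n})&\text{if }N=2,7,14,23,\dots,\\ \exp(-\Theta(e^{4n}))&\text{for all other }N.\end{cases}
\]

\subsection{The private capacity at finite times}

\begin{theorem}\label{thm:private}
Let $\Phi$ be a faithful channel and let $n\ge n_0$, with $n_0$ as in Eq.~\eqref{eq:n0}. Then
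\begin{equation}\label{eq:formula}
\Cp(\Phi^n)=\max_{p,\rho}\mathcal R_n(p,\rho).
\end{equation}
This number is a strong converse rate for private communication. It also equals the secret-key capacity of $\Phi^n$ with two-way public communication.

In case $(ii)$, let $\Pi$ project onto the span of the supports of $T_k^c(\iden)$ over large $k$. For small $l$, let $\Gamma_l=\max_{\rho_l}\Tr[\Pi\,T_l^c(\rho_l)]$. Then, as $n\to\infty$,
\begin{equation}\label{eq:sharp}
\Cp(\Phi^n)-\log d_*=e^{-(1+o(1))\Lambda(n)},\qquad\Lambda(n)=\min_{l\ \mathrm{small}}\frac{\log(d_*/d_l)}{\Gamma_l}.
\end{equation}
If $\dim\Hil_{k,2}=1$ for every large $k$, then Eq.~\eqref{eq:sharp} holds for $Q$ as well.
\end{theorem}

The function $\mathcal R_n$ is concave in the variables $p_k\rho_k$, so Eq.~\eqref{eq:formula} is a convex program. The number $\Gamma_l$ is the largest probability, over inputs in block $l$, that the environment cannot rule out the large blocks.

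\subsection{IID noise}
Now let the memory consist of $m$ cells, each evolving under $\Phi$.

\begin{theorem}\label{thm:iid}
Let $\Phi$ be a faithful channel, let $\eps\in(0,1)$, and let $\mathsf C_\eps$ denote either $Q_\eps$ or $\Cp_\eps$. There is a constant $c$, depending only on $\Phi$, such that for all $m\ge1$ and $n\ge n_0$,
\begin{equation}\label{eq:iid}
m\log d_*\le\mathsf C_\eps\big((\Phi^{\otimes m})^n\big)\le m\log d_*+\log\frac1{1-\eps-\eta},
\end{equation}
provided that $\eta:=c\sqrt{m\gamma_1^2+\log(m+1)\gamma_2^2+\gamma_3^2}$ is less than $1-\eps$.

Fix $a>\log\frac1{1-\eps}$, and let $\tau(m)$ be the first $n\ge1$ with $\mathsf C_\eps((\Phi^{\otimes m})^n)\le m\log d_*+a$. Then, as $m\to\infty$,
\begin{equation}\label{eq:tau}
\tau(m)=O(1)+\begin{cases}
\dfrac{\log m+2r_1\log\log m}{2\log(1/\nu_1)}&\text{in case }(i),\\[10pt]
\dfrac{\log\log m+2r_2\log\log\log m}{2\log(1/\nu_2)}&\text{in case }(ii),\\[8pt]
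0&\text{in case }(iii),
\end{cases}
\end{equation}
where the $O(1)$ term depends on $\Phi$, $\eps$ and $a$.
\end{theorem}

For comparison, the converse in \cite{SD24} is Eq.~\eqref{eq:iid} with $m\norm{\Phi^n-\Phi^n_\infty}_\diamond$ in place of $\eta$.

\subsection*{Proof of Theorems~\ref{thm:main}, \ref{thm:private} and~\ref{thm:iid}}
Fix an orthonormal basis $\{\ket y\}$ of each $\Hil_{k,1}$. We begin with the lower bounds.

\medskip
\noindent\textbf{Achievability: The rate \eqref{eq:R}}
\smallskip

Choose $Z=(k,y)$ with probability $p_k/d_k$ and send $\kb yy\otimes\rho_k$ in block $k$. The outputs for different values of $Z$ have orthogonal supports, and the environment receives $\omega_k$. Hence $I(Z:B)-I(Z:E)=H(Z|E)=\mathcal R_n(p,\rho)$, and (F1) gives $\Cp(\Phi^n)\ge\mathcal R_n(p,\rho)$.

Suppose that every $\rho_k=\kb{u_k}{u_k}$ is pure, and use the input $\sum_{k,y}\sqrt{p_k/d_k}\,\ket{k,y}_R\ket{y\otimes u_k}$. By the same orthogonality, the state of $RE$ is
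\begin{equation}\label{eq:RE}
\sum_{k,y}\frac{p_k}{d_k}\kb{k,y}{k,y}_R\otimes\omega_k.
\end{equation}
So in this case $Q(\Phi^n)\ge H(R|E)=\mathcal R_n(p,\rho)$.

\medskip
\noindent\textbf{Achievability: Theorem~\ref{thm:main}}
\smallskip

A single large block stores a $d_*$-dimensional system without error. This gives $\Xi\ge0$ and the lower bound in Eq.~\eqref{eq:iid}.

Next, take a large block $k$ and another block $l$, with weights $1-t$ and $t$, and pure states that attain $\gamma=\gamma_{kl}$ in Eq.~\eqref{eq:gamma}. The states $\omega_k$ and $\omega_l$ have purifications with overlap $\gamma$. Giving the purifying system to the environment cannot increase $H(X|E)$. The mixture of the two purifications has the same nonzero spectrum as its weighted Gram matrix. Therefore, with $g$ as in Lemma~\ref{lem:g},
\[
\mathcal R_n-\log d_*\ge g(t,\gamma)-t\log(d_*/d_l).
\]
For a pair of class 1, take $t=1/2$. For a pair of class 2 with $\gamma>0$, choose $t$ so that $\log\frac{1-t}t=1+\gamma^{-2}\log d$. By Lemma~\ref{lem:g} and Eq.~\eqref{eq:cost}, the right side is at least $\gamma^2/2$ in the first case and at least $\gamma^2t$ in the second. Thus
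\begin{equation}\label{eq:lower}
\Xi(n)\ge\frac{\gamma_1^2}2\qquad\text{and}\qquad\Xi(n)\ge\xi(n):=\frac{\gamma_2^2}{2e}\,d^{-1/\gamma_2^2},
\end{equation}
where $\xi(n)=0$ if $\gamma_2=0$.

\medskip
\noindent\textbf{Achievability: The exponent \eqref{eq:sharp}}
\smallskip

Assume case $(ii)$ and let $n\ge\max\{n_0,d^2\}$. Since $\gamma_1=0$, Eq.~\eqref{eq:gamma} shows that the support projections $\Pi_k$ of $T_k^c(\iden)$, for $k$ large, are mutually orthogonal. Their sum is $\Pi$.

For large $k$, let $\rho_k$ be maximally mixed, and let $\omega_*$ be the uniform average of the resulting states $\omega_k$. The nonzero spectrum of $\omega_k$ is that of the normalized Choi operator of $T_{kk}$, which is at least $\lambda/(2d)$ by Lemma~\ref{lem:decomp}(a). Hence $\omega_*\ge\Pi/c_0$. Since $\Tr\omega\omega'\le F(\omega,\omega')$, Eq.~\eqref{eq:gamma} and linearity give $\Gamma_l\le c_0\gamma_2^2$. Also, some $\Gamma_l$ is positive because $\gamma_2>0$. So $\Lambda=\Lambda(n)$ is finite and tends to infinity.

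Let $l$ attain $\Lambda$, and let $\rho_l$ be a pure state attaining $\Gamma:=\Gamma_l$. Write $\omega=\omega_l$ and $\omega^\perp=\Pi^\perp\omega\Pi^\perp$. Give weight $t$ to block $l$ and share the rest equally among the large blocks, where
\[
s:=\frac{1-t}{c_0t}=2e^{2+\Lambda}.
\]
The environment has average state $\bar\omega=(1-t)\omega_*+t\omega\ge t(s\Pi+\omega)$. Replacing $X$ by the indicator of $X=l$ gives
\[
H(X|E)\ge-D\big((1-t)\omega_*\Vert\bar\omega\big)-D(t\omega\Vert\bar\omega)\ge-tD(\omega\Vert s\Pi+\omega),
\]
where we used that $D$ is decreasing in its second argument.

Expanding $Y\omega Y\ge0$ for $Y=\sqrt{s/2}\,\Pi+\sqrt{2/s}\,\Pi^\perp$ shows that
\[
s\Pi+\omega\ge(s/2)\Pi+(1-2/s)\omega^\perp.
\]
Moreover, $\omega=\sqrt\omega\,\Pi\sqrt\omega+\sqrt\omega\,\Pi^\perp\sqrt\omega$, and the last term has the nonzero spectrum of $\omega^\perp$. Concavity of the entropy therefore gives
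\[
H(\omega)\ge(1-\Gamma)H\big(\omega^\perp/(1-\Gamma)\big)\ge-\Tr\omega^\perp\log\omega^\perp-\Gamma.
\]
Combining the last two displays,
\[
-D(\omega\Vert s\Pi+\omega)\ge\Gamma\log(s/2)+\log(1-2/s)-\Gamma\ge\Gamma(1+\Lambda)-4/s.
\]
Since $\Gamma\Lambda=\log(d_*/d_l)\ge1/d$, we conclude that
\[
\mathcal R_n-\log d_*\ge t(\Gamma-4/s)=\Omega(e^{-\Lambda}/\Lambda).
\]
This is the lower bound in Eq.~\eqref{eq:sharp}. If $\dim\Hil_{k,2}=1$ for all large $k$, every $\rho_k$ used here is pure, and the bound applies to $Q$.

\medskip
\noindent\textbf{Achievability: IID noise \eqref{eq:tau}}
\smallskip

By Lemma~\ref{lem:QP}, it suffices to bound $Q_\eps$ from below. In case $(i)$, use the class 1 input from the proof of Eq.~\eqref{eq:lower}. The environment guesses $X$ with probability at most $\frac12(1+\sqrt{1-\gamma_1^2})\le1-\gamma_1^2/4$. So the state \eqref{eq:RE} has $H_{\min}(R|E)\ge\log d_*+\gamma_1^2/4$. In case $(ii)$, use the class 2 input, for which $H(R|E)\ge\log d_*+\xi(n)$ and $\dim R\le d$. For large $m$ and all $n$, (F2) gives
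\[
Q_\eps\big((\Phi^{\otimes m})^n\big)-m\log d_*\ge\begin{cases}m\gamma_1^2/4-c_\eps&\text{in case }(i),\\ m\xi(n)-c'\sqrt m-c_\eps&\text{in case }(ii).\end{cases}
\]
At $n=\tau(m)$ the left side is at most $a$. Put $(j,M)=(1,m)$ in case $(i)$ and $(j,M)=(2,\log m)$ in case $(ii)$. Since $\log(1/\xi)=O(\gamma_2^{-2})$, we get $M\gamma_j(\tau)^2=O(1)$ in both cases.

Let $n_*=(\log M+2r_j\log\log M)/(2\log(1/\nu_j))$. By Eq.~\eqref{eq:jordan},
\begin{equation}\label{eq:window}
M\gamma_j(n)^2=\Theta\big((n/n_*)^{2r_j}\nu_j^{2(n-n_*)}\big).
\end{equation}
If $\tau=n_*-b$ with $b>0$, then $n_*/\tau\le1+b$, and so $\nu_j^{-2b}=O((1+b)^{2r_j})$. This forces $b=O(1)$. Hence $\tau(m)\ge n_*-O(1)$.

\medskip
We now turn to the upper bounds. In all of them, $n\ge n_0$.

\medskip
\noindent\textbf{Converse: The formula \eqref{eq:formula}}
\smallskip

Let $\Delta$ be the pinching of the output by the projections $W_k\kb yyW_k^\dagger\otimes\iden$, which are indexed by $Z=(k,y)$. The channel $\Delta\circ\Phi^n$ measures $(k,y)$ and then applies $T_{kk}$ to the second factor. It is entanglement-breaking by Lemma~\ref{lem:decomp}(a).

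Take any state $\varrho_{A'AB'}$ and any $\sigma$ separable across $A'A:B'$. Then $\Delta\Phi^n(\sigma)$ is separable across $A':BB'$. As it is invariant under $\Delta$,
\[
D\big(\Phi^n(\varrho)\Vert\Delta\Phi^n(\sigma)\big)=D\big(\Phi^n(\varrho)\Vert\Delta\Phi^n(\varrho)\big)+D\big(\Delta\Phi^n(\varrho)\Vert\Delta\Phi^n(\sigma)\big).
\]
The last term is at most $D(\varrho\Vert\sigma)$. The first term on the right does not decrease when $\varrho$ is purified, and it then equals $H(Z|E)$ by Lemma~\ref{lem:pinch}. Define $p$ and $\rho$ by $p_k\rho_k=\Tr_1(P_k\varrho_AP_k)$. Given $X=k$, the label $y$ takes $d_k$ values, so $H(Z|E)\le\mathcal R_n(p,\rho)$. We have shown that
\[
E_R(A':BB')_{\Phi^n(\varrho)}\le E_R(A'A:B')_\varrho+\max_{p,\rho}\mathcal R_n(p,\rho).
\]
Now apply (F4), and apply (F3) with $B'$ trivial. Together with achievability, this proves the first paragraph of Theorem~\ref{thm:private}.

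\medskip
\noindent\textbf{Converse: Theorem~\ref{thm:main}}
\smallskip

Fix $p$ and $\rho$. Let $\psi$ purify $\bigoplus_kp_k(\iden/d_k)\otimes\rho_k$, and let $\Delta_0$ be the pinching by the projections $P_k$. Lemma~\ref{lem:decomp}(b) writes $\Phi^n=\sum_x\mathcal N_x$, where each term involves at most two blocks. By Lemma~\ref{lem:pinch} and joint convexity,
\[
H(X|E)=D\big(\Phi^n(\psi)\Vert\Delta_0\Phi^n(\psi)\big)\le\sum_xD\big(\mathcal N_x(\psi)\Vert\Delta_0\mathcal N_x(\psi)\big).
\]
The operator $\mathcal N_x(\psi)$ is supported on the span of the orthogonal vectors $A_x\ket\psi$ and $B_x\ket\psi$. Let $s_x$ and $t_x$ be their squared norms. By Lemma~\ref{lem:g}, the $x$-th summand is
\[
(s_x+t_x)\,g\Big(\frac{t_x}{s_x+t_x},|z_x|\Big)\le|z_x|^2\,\tilde h(s_x,t_x),\qquad\text{where }\tilde h(s,t)=(s+t)\,h\Big(\frac t{s+t}\Big).
\]
The function $\tilde h$ is symmetric and increasing in each argument. It is concave and homogeneous, hence superadditive. By Eq.~\eqref{eq:norm}, the weights belonging to block $k$ sum to $p_k$. Therefore
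\[
H(X|E)\le c_0^2\sum_{k<l}\gamma_{kl}^2\,\tilde h(p_k,p_l).
\]
Let $q$ be the total weight of the small blocks. For pairs of class 1, 2 and 3, $\tilde h(p_k,p_l)$ is at most $1$, $h(q)$ and $q$, respectively. With $c_1=c_0^2d^2$, this gives
\begin{equation}\label{eq:HXE}
H(X|E)\le c_1\big(\gamma_1^2+\gamma_2^2h(q)+\gamma_3^2q\big).
\end{equation}
By Eq.~\eqref{eq:cost}, $\sum_kp_k\log d_k\le\log d_*-q/d$. For large $n$ we have $c_1\gamma_3^2\le1/(2d)$. Eqs.~\eqref{eq:formula} and~\eqref{eq:legendre} then give
\[
\Xi(n)\le c_1\gamma_1^2+\max_q\Big[c_1\gamma_2^2h(q)-\frac q{2d}\Big]\le c_1\gamma_1^2+c_1\gamma_2^2\exp\Big(-\frac1{2dc_1\gamma_2^2}\Big).
\]
The last term is absent if $\gamma_2=0$, and is doubly exponentially small in $n$ otherwise. With Eqs.~\eqref{eq:lower} and~\eqref{eq:jordan}, this proves Theorem~\ref{thm:main}.

\medskip
\noindent\textbf{Converse: The exponent \eqref{eq:sharp}}
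\smallskip

Assume case $(ii)$ and $n\ge d^2$. Let $X'$ equal $X$ if the block is large, and a new symbol $*$ if it is small. Applying Eq.~\eqref{eq:HXE} to $p$ conditioned on the small blocks gives $H(X|X'E)\le c_1\gamma_3^2q$.

Let the environment measure the projections $\Pi_k$ for large $k$, together with $\Pi^\perp$, whose outcome we call $*$. The outcome can differ from $X'$ only if $X'=*$. This happens with probability $w=\sum_{l\ \mathrm{small}}p_l\Tr\Pi\omega_l$. The outcome and the indicator of this event determine $X'$, so $H(X'|E)\le h(w)$.

The cost $L=\sum_lp_l\log(d_*/d_l)$ satisfies $L\ge q/d$ and $L\ge\Lambda w$. Since $H(X|E)=H(X'|E)+H(X|X'E)$, for large $n$ we obtain
\[
\mathcal R_n-\log d_*\le h(w)-(1-c_1d\gamma_3^2)L\le h(w)-(1-c_1d\gamma_3^2)\Lambda w\le e^{-(1-c_1d\gamma_3^2)\Lambda}.
\]
As $\gamma_3\to0$, this completes the proof of Theorem~\ref{thm:private}.

\medskip
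\noindent\textbf{Converse: IID noise \eqref{eq:iid}, \eqref{eq:tau}}
\smallskip

We show that discarding a part of small weight leaves Kraus operators of rank at most $d_*^m$.

The map $\mathcal N_x$ of Lemma~\ref{lem:decomp}(b) has Kraus operators $A_x+z_xB_x$ and $\sqrt{1-|z_x|^2}\,B_x$. So $\Phi^n$ has Kraus operators $K_v=K_v^0+K_v^1$, where $(K_v^0,K_v^1)$ is either $(A_x,z_xB_x)$ or $(\sqrt{1-|z_x|^2}\,B_x,0)$. Call $K_v^0$ the \emph{head} and $K_v^1$ the \emph{tail}. A nonzero tail inherits the class of the pair of blocks in $\mathcal N_x$. These operators have the following properties.
\begin{itemize}
\item Each head and each tail is supported on one block, and $K_v^0$ and $K_v^1$ have orthogonal ranges.
\item If $k(v)$ is the block of the head, both $K_v^0$ and $K_v^1$ have rank at most $d_{k(v)}$.
\item The operators $K_v^{0\dagger}K_v^0$ and $K_v^{1\dagger}K_v^1$ together form a POVM. The elements coming from tails of class $j$ sum to at most $c_0^2\gamma_j^2\iden$.
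\end{itemize}
For $\mathbf v=(v_1,\dots,v_m)$, expand $K_{\mathbf v}=\bigotimes_iK_{v_i}=\sum_JK_{\mathbf v,J}$, where $J\subseteq\{1,\dots,m\}$ is the set of cells at which the tail is selected. For fixed $\mathbf v$, these terms have mutually orthogonal ranges.

Fix a pure input $\psi_{RA^m}$. Then $\Pr(\mathbf v,J)=\norm{K_{\mathbf v,J}\ket\psi}^2$ is the outcome distribution of the above POVM applied to every cell. Let $T$ be the number of cells with $k(v_i)$ small, and let $N_j$ be the number of selected tails of class $j$. Put $\theta_2=1/(2d\log(m+1))\le1$, and fix $\theta_3\in(0,1/2]$ with $h(\theta_3)\le1/(2d)$. Call $(\mathbf v,J)$ \emph{good} if
\[
N_1=0,\qquad N_2\le\theta_2T,\qquad N_3\le\theta_3T.
\]
Let $K'_{\mathbf v}$ be the sum of $K_{\mathbf v,J}$ over the good $J$.

\smallskip
\emph{The rank of $K'_{\mathbf v}$.} The number $T$ depends only on $\mathbf v$. By Eq.~\eqref{eq:cost}, each $K_{\mathbf v,J}$ has rank at most $d_*^me^{-T/d}$. In a good nonzero term, the positions of the class 2 tails can be chosen in at most $(m+1)^{\theta_2T}=e^{T/(2d)}$ ways. Tails of class 3 occur only at the $T$ cells with a small head, so their positions can be chosen in at most $e^{Th(\theta_3)}\le e^{T/(2d)}$ ways. Hence
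\begin{equation}\label{eq:rank}
\operatorname{rank}K'_{\mathbf v}\le d_*^m.
\end{equation}

\emph{The discarded weight.} A union bound gives $\Pr(N_1>0)\le mc_0^2\gamma_1^2$. Let $S$ be the set of cells whose selected operator is supported on a small block. Then $|S|=T+N_2$. Every POVM element is supported on a single block, so we may measure $S$ first without changing the distribution. Tails of classes 2 and 3 occur only in $S$, and therefore
\[
\mathbb E[N_j\mid S]\le c_0^2\gamma_j^2|S|\qquad(j=2,3).
\]
If $N_2>\theta_2T$, then $N_2>\theta_2|S|/2$. If instead $N_2\le\theta_2T$, then $T\ge|S|/2$, so $N_3>\theta_3T$ implies $N_3>\theta_3|S|/2$. Neither event occurs when $S$ is empty. Markov's inequality, applied conditionally on $S$, now yields
\[
\Pr(\text{not good})\le c_0^2\Big(m\gamma_1^2+\frac{2\gamma_2^2}{\theta_2}+\frac{2\gamma_3^2}{\theta_3}\Big)\le\frac{\eta^2}4,
\]
for a constant $c$ in the definition of $\eta$ that depends only on $d$ and $\lambda$.

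\smallskip
\emph{The capacity bound.} Consider the vectors $\sum_{\mathbf v}K_{\mathbf v}\ket\psi\otimes\ket{\mathbf v}$ and $\sum_{\mathbf v}K'_{\mathbf v}\ket\psi\otimes\ket{\mathbf v}$. By orthogonality of the ranges, both have norm at most one, and their distance is at most $\eta/2$. So the output $\varrho=(\Phi^n)^{\otimes m}(\psi)$ and the operator $\varrho'=\sum_{\mathbf v}K'_{\mathbf v}\psi K_{\mathbf v}'^\dagger$ satisfy $\norm{\varrho-\varrho'}_1\le\eta$.

A vector with Schmidt decomposition $\ket\varphi=\sum_{i=1}^rb_i\ket{ii}$ obeys $\kb\varphi\varphi\le r\sum_ib_i^2\kb{ii}{ii}$, by the Cauchy--Schwarz inequality. Eq.~\eqref{eq:rank} thus gives $\varrho'\le d_*^m\sigma$ for a separable state $\sigma$. Any test that accepts $\varrho$ with probability at least $1-\eps$ therefore accepts $\sigma$ with probability at least $(1-\eps-\eta)/d_*^m$. By (F3) and Lemma~\ref{lem:QP}, this proves Eq.~\eqref{eq:iid}.

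Finally, let $\eta_0=1-\eps-e^{-a}>0$. Then $\tau(m)\le n$ whenever $n\ge n_0$ and $\eta\le\eta_0$. In case $(iii)$, this holds from a time independent of $m$. In the other two cases, take $n=\lceil n_*\rceil+b$ with $b$ a large constant. By Eq.~\eqref{eq:window}, the class $j$ term of $\eta^2$ is then at most $\eta_0^2/2$. The remaining terms tend to zero as $m\to\infty$. Indeed, $\gamma_3\to0$; in case $(i)$ we have $\log(m+1)\gamma_2^2=O(n\gamma_2^2)$; and in case $(ii)$ we have $\gamma_1=0$ eventually. Hence $\tau(m)\le n_*+O(1)$. \qed

\section{Conclusion}
For faithful Markovian noise, the quantum and private capacities can converge far faster than the channel does, and the spectral gap does not determine their rate. Two limitations of our results point to further questions.
\begin{itemize}
\item \textbf{Transient states:} Our converse bounds use a full-rank fixed state. Without one, further modes can contribute (Appendix~\ref{app:faithful}), and we do not classify the resulting rates.
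\item \textbf{Constants for the quantum capacity:} Theorems~\ref{thm:main} and~\ref{thm:iid} cover both capacities, but the exact formula \eqref{eq:formula} concerns only the private one. We do not know the constant in the exponent of case $(ii)$ for $Q$ when a large block has $\dim\Hil_{k,2}>1$.
\end{itemize}

\appendix

\section{Technical results}\label{app:tech}

The first lemma is part of the known structure theory of faithful channels (see, e.g., \cite{CJ20}). We include a short proof.

\begin{lemma}\label{lem:structure}
A Stinespring isometry $V$ of $\Phi^n$ acts on $\Hil_{k,1}\otimes\Hil_{k,2}$ as $W_k\otimes V_k$, for an isometry $V_k:\Hil_{k,2}\to\Hil_{k',2}\otimes\Hil_E$.
\end{lemma}
\begin{proof}
For unit vectors $y$ and $u$, we have $\kb yy\otimes\kb uu\le\lambda^{-1}\kb yy\otimes\delta_k$. By Eq.~\eqref{eq:action}, $V(y\otimes u)$ therefore lies in $W_ky\otimes\Hil_{k',2}\otimes\Hil_E$. Fix $u$ and a vector $f\in\Hil_{k',2}\otimes\Hil_E$. Every nonzero vector is then an eigenvector of $y\mapsto(W_k^\dagger\otimes\bra f)V(y\otimes u)$, so this map is a scalar. Hence $V(y\otimes u)=W_ky\otimes V_ku$ with $V_k$ independent of $y$. As $V$ is an isometry, so is $V_k$.
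\end{proof}

\begin{lemma}\label{lem:decomp}
Let $n\ge n_0$.

\noindent\textup{(a)} The map $Y\mapsto T_{kk}(Y)-\frac12\Tr(Y)\delta_{k'}$ is completely positive and has Kraus operators of rank one. In particular, $T_{kk}$ is entanglement-breaking.

\noindent\textup{(b)} $\Phi^n$ is a finite sum of maps
\[
\mathcal N_x(Y)=A_xYA_x^\dagger+B_xYB_x^\dagger+z_xB_xYA_x^\dagger+\bar z_xA_xYB_x^\dagger.
\]
Here $A_x=P_{k'}A_xP_k$ has rank at most $d_k$, for some block $k$. Either $B_x=0$ and $z_x=0$, or there is a block $l\ne k$ with $d_l\le d_k$ such that $B_x=P_{l'}B_xP_l$ has rank at most $d_l$ and $|z_x|\le c_0\gamma_{kl}\le1$. Moreover,
\begin{equation}\label{eq:norm}
\sum_x\big(A_x^\dagger A_x+B_x^\dagger B_x\big)=\iden.
\end{equation}
\end{lemma}
\begin{proof}
(a) The Choi operator of the map is $\frac12\iden\otimes\delta_{k'}+G$, where $G$ is Hermitian and
\[
\norm G_2\le\norm G_1\le d\,\norm{\Phi^n-\Phi^n_\infty}_\diamond\le\lambda/2.
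\]
Conjugation by $\iden\otimes(\delta_{k'}/2)^{-1/2}$ turns it into $\iden+G'$ with $\norm{G'}_2\le1$. Every Hermitian operator of this form is separable \cite{GB02}. A separable Choi operator gives Kraus operators of rank one.

(b) Let $\alpha=(k,i,\tilde\imath)$, where $i$ and $\tilde\imath$ label orthonormal bases of $\Hil_{k',2}$ and $\Hil_{k,2}$. Put
\[
F_\alpha=\big(W_k\otimes\delta_{k'}^{1/2}\kb i{\tilde\imath}\big)P_k.
\]
There are at most $d^2$ such operators, and $F_\alpha$ has rank $d_k$. By Lemma~\ref{lem:structure},
\[
\Phi^n(Y)=\mathcal M(Y)+\frac12\sum_\alpha F_\alpha YF_\alpha^\dagger+\sum_{\alpha,\beta}G_{\alpha\beta}F_\alpha YF_\beta^\dagger.
\]
Here $\mathcal M$ collects the maps of part (a), so its Kraus operators have the form $(W_k\otimes\text{rank one})P_k$. The last sum runs over $\alpha=(k,i,\tilde\imath)$ and $\beta=(l,j,\tilde\jmath)$ with $k\ne l$, and
\[
G_{\alpha\beta}=\bra i\,\delta_{k'}^{-1/2}\,T_{kl}(\kb{\tilde\imath}{\tilde\jmath})\,\delta_{l'}^{-1/2}\ket j=\overline{G_{\beta\alpha}},\qquad|G_{\alpha\beta}|\le\gamma_{kl}/\lambda.
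\]
For each unordered pair $x=\{\alpha,\beta\}$ of this kind, labelled so that $d_l\le d_k$, set
\[
A_x=F_\alpha/\sqrt{2d^2},\qquad B_x=F_\beta/\sqrt{2d^2},\qquad z_x=2d^2G_{\beta\alpha}.
\]
Then $|z_x|\le c_0\gamma_{kl}$. Since $\Phi^n_\infty$ annihilates the corners, $\gamma_{kl}\le\norm{\Phi^n-\Phi^n_\infty}_\diamond\le1/c_0$.

These maps $\mathcal N_x$ reproduce all the cross terms. Each $\alpha$ lies in at most $d^2$ pairs, so together they use $F_\alpha YF_\alpha^\dagger$ with coefficient at most $\frac12$. What remains, including $\mathcal M$, is a sum of terms with $B_x=0$. The cross terms are traceless, so Eq.~\eqref{eq:norm} follows from trace preservation.
\end{proof}

\begin{lemma}\label{lem:g}
For $t,z\in[0,1]$, let
\[
g(t,z)=h(t)-H\begin{pmatrix}1-t&z\sqrt{t(1-t)}\\ z\sqrt{t(1-t)}&t\end{pmatrix}.
\]
Then $g(t,z)\le z^2h(t)$ and $g(\frac12,z)\ge z^2/2$. For $0<t\le\frac12$, we also have $g(t,z)\ge z^2t\log\frac{1-t}t$.
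\end{lemma}
\begin{proof}
A qubit state with determinant $u/4$ has entropy
\[
f(u)=\log2-\sum_{j\ge1}\frac{(1-u)^j}{2j(2j-1)}.
\]
Thus $g(t,z)=f(u)-f((1-z^2)u)$ with $u=4t(1-t)$. The first bound holds because $f$ is concave and $f(0)=0$. The second follows by taking $u=1$ and keeping one term of the series.

For the third, let $s$ be the smaller eigenvalue of the matrix. Then $s\le t$ and $s(1-s)=(1-z^2)t(1-t)$, so $s\le(1-z^2)t$. By concavity, $h(t)-h(s)\ge h'(t)(t-s)\ge z^2t\,h'(t)$.
\end{proof}

\begin{lemma}[see \cite{Col12}]\label{lem:pinch}
Let $\varphi_{RBE}$ be pure. Let $Z$ be the outcome of a projective measurement on $B$, and let $\Delta$ be the associated pinching. Then $D(\varphi_{RB}\Vert\Delta(\varphi_{RB}))=H(Z|E)$.
\end{lemma}
\begin{proof}
The left side equals $H(\Delta(\varphi_{RB}))-H(\varphi_{RB})=H(Z)+H(RB|Z)-H(E)$. Given $Z$, the state of $RBE$ is pure, so $H(RB|Z)=H(E|Z)$.
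\end{proof}

The last lemma uses the minimax argument of \cite{KSW08}. The case $\eps=0$ appears in \cite{SD24}.

\begin{lemma}\label{lem:QP}
For every channel $\Psi$ and every $\eps\in[0,1)$, we have $Q_\eps(\Psi)\le\Cp_\eps(\Psi)$.
\end{lemma}
\begin{proof}
Take a quantum protocol with error $\eps$. Let $U$ be the composition of Stinespring isometries of the encoder, of $\Psi$ and of the decoder. The root fidelity on a pure input with marginal $\rho$ is $\max_{\norm f\le1}\operatorname{Re}\Tr[\rho(\iden\otimes\bra f)U]$. The expression being maximized is real-bilinear in $(\rho,f)$. By the minimax theorem, a single vector $f$ achieves at least $\sqrt{1-\eps}$ for all $\rho$, and we may normalize it.

In particular, $|(\bra i\otimes\bra f)U\ket i|^2\ge1-\eps$ for each basis state $\ket i$. Measure the decoded system in this basis and discard all environments except $E$. By monotonicity of the fidelity, this is a private protocol with error $\eps$, in which $\sigma_E$ is the marginal of $f$.
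\end{proof}

\section{The role of the full-rank fixed state}\label{app:faithful}

For a general channel, the decomposition of $\Hil$ has an additional transient summand $\Hil_0$. The operator $\bigoplus_k\iden\otimes\delta_k$ is fixed and has support $\Hil_0^\perp$. So the channel restricts to a faithful channel on $\Hil_0^\perp$ with the same blocks. All our lower bounds therefore hold for arbitrary channels, with $\gamma_j$ computed for this restriction.

The upper bounds can fail. For $0<r<1$, consider the qutrit channel with Kraus operators
\[
\sqrt r\,\kb00+\kb22,\qquad\sqrt{1-r}\,\kb10,\qquad\kb11.
\]
Here $\Hil_0=\mathbb C\ket0$. The restriction to $\Hil_0^\perp$ is complete dephasing, so $d_*=1$ and $\nu_1=\nu_2=0$. However, with $s=r^n$, the input $\frac12(\kb00+\kb22)$ has coherent information
\[
\frac{1+s}2\,h\Big(\frac s{1+s}\Big)\ge r^n\log2
\]
through $\Phi^n$. Thus $Q(\Phi^n)>0$ for every $n$.

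\begin{thebibliography}{HHHO09}
\small
\bibitem[BJL+21]{BJL21} I.~Bardet, M.~Junge, N.~LaRacuente, C.~Rouz\'e and D.~Stilck Fran\c ca. Group transference techniques for the estimation of the decoherence times and capacities of quantum Markov semigroups. \emph{IEEE Trans. Inf. Theory} 67, 2021.
\bibitem[CF17]{CF17} M.~Christandl and R.~Ferrara. Private states, quantum data hiding, and the swapping of perfect secrecy. \emph{Phys. Rev. Lett.} 119:220506, 2017.
\bibitem[CG21]{CG21} S.~Chessa and V.~Giovannetti. Partially coherent direct sum channels. \emph{Quantum} 5:504, 2021.
\bibitem[CJ20]{CJ20} R.~Carbone and A.~Jen\v cov\'a. On period, cycles and fixed points of a quantum channel. \emph{Ann. Henri Poincar\'e} 21, 2020.
\bibitem[Col12]{Col12} P.~J. Coles. Unification of different views of decoherence and discord. \emph{Phys. Rev. A} 85:042103, 2012.
\bibitem[CWY04]{CWY04} N.~Cai, A.~Winter and R.~W. Yeung. Quantum privacy and quantum wiretap channels. \emph{Probl. Inf. Transm.} 40, 2004.
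\bibitem[Dev05]{Dev05} I.~Devetak. The private classical capacity and quantum capacity of a quantum channel. \emph{IEEE Trans. Inf. Theory} 51, 2005.
\bibitem[FGRT26]{FGRT26} O.~Fawzi, L.~Gao, M.~Rahaman and M.~Taheri. Fast convergence of dynamic capacities of GNS-symmetric quantum channels. arXiv:2605.15953.
\bibitem[FRT24]{FRT24} O.~Fawzi, M.~Rahaman and M.~Taheri. Capacities of quantum Markovian noise for large times. arXiv:2408.00116.
\bibitem[GB02]{GB02} L.~Gurvits and H.~Barnum. Largest separable balls around the maximally mixed bipartite quantum state. \emph{Phys. Rev. A} 66:062311, 2002.
\bibitem[HHHO09]{HHHO09} K.~Horodecki, M.~Horodecki, P.~Horodecki and J.~Oppenheim. General paradigm for distilling classical key from quantum states. \emph{IEEE Trans. Inf. Theory} 55, 2009.
\bibitem[HRF20]{HRF20} E.~P. Hanson, C.~Rouz\'e and D.~Stilck Fran\c ca. Eventually entanglement breaking Markovian dynamics: structure and characteristic times. \emph{Ann. Henri Poincar\'e} 21, 2020.
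\bibitem[KLW]{KLW} S.~Khatri, L.~Lami and M.~M. Wilde. \emph{Principles of Quantum Communication Theory: A Modern Approach}. arXiv:2011.04672.
\bibitem[KRS09]{KRS09} R.~K\"onig, R.~Renner and C.~Schaffner. The operational meaning of min- and max-entropy. \emph{IEEE Trans. Inf. Theory} 55, 2009.
\bibitem[KSW08]{KSW08} D.~Kretschmann, D.~Schlingemann and R.~F. Werner. The information-disturbance tradeoff and the continuity of Stinespring's representation. \emph{IEEE Trans. Inf. Theory} 54, 2008.
\bibitem[KW18]{KW18} E.~Kaur and M.~M. Wilde. Amortized entanglement of a quantum channel and approximately teleportation-simulable channels. \emph{J. Phys. A} 51:035303, 2018.
\bibitem[LLS+23]{LLS23} F.~Leditzky, D.~Leung, V.~Siddhu, G.~Smith and J.~A. Smolin. The platypus of the quantum channel zoo. \emph{IEEE Trans. Inf. Theory} 69, 2023.
\bibitem[MHF18]{MHF18} A.~M\"uller-Hermes and D.~Stilck Fran\c ca. Sandwiched R\'enyi convergence for quantum evolutions. \emph{Quantum} 2:55, 2018.
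\bibitem[MW14]{MW14} C.~Morgan and A.~Winter. ``Pretty strong'' converse for the quantum capacity of degradable channels. \emph{IEEE Trans. Inf. Theory} 60, 2014.
\bibitem[SD24]{SD24} S.~Singh and N.~Datta. Information transmission under Markovian noise. arXiv:2409.17743.
\bibitem[SD25]{SD25} S.~Singh and N.~Datta. Information storage and transmission under Markovian noise (also circulated as \emph{Capacities of highly Markovian divisible quantum channels}). arXiv:2504.10436.
\bibitem[Sid21]{Sid21} V.~Siddhu. Entropic singularities give rise to quantum transmission. \emph{Nat. Commun.} 12:5750, 2021.
\bibitem[SRD24]{SRD24} S.~Singh, M.~Rahaman and N.~Datta. Zero-error communication under discrete-time Markovian dynamics. arXiv:2402.18703.
\bibitem[TCR09]{TCR09} M.~Tomamichel, R.~Colbeck and R.~Renner. A fully quantum asymptotic equipartition property. \emph{IEEE Trans. Inf. Theory} 55, 2009.
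\bibitem[Wol12]{Wol12} M.~M. Wolf. \emph{Quantum Channels and Operations: Guided Tour}. Lecture notes, 2012.
\bibitem[WTB17]{WTB17} M.~M. Wilde, M.~Tomamichel and M.~Berta. Converse bounds for private communication over quantum channels. \emph{IEEE Trans. Inf. Theory} 63, 2017.
\bibitem[WZ25]{WZ25} Z.~Wu and S.-Q. Zhou. Extreme capacities in generalized direct sum channels. arXiv:2510.10711.
\end{thebibliography}

\end{document}
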